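# Box Constraints Can Amplify the Noise in Least-Squares Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deblurring experiments, imposing box constraints gives better images than projecting the unconstrained solution onto the box. We ask how much worse it can be. We consider the periodic $\alpha\times\alpha$ averaging blur on $n=N^2$ pixels, with $N$ coprime to $\alpha$, Gaussian white noise of level $\eta$, and a true image in the box. Projection always achieves expected mean squared error $O(\eta^2n)$. For fixed $\alpha\ge3$, large $N$ and $\eta\le1/n$, we prove that the worst-case error of the constrained model is $\eta^2n^2$, up to a power of $\log n$. This holds even with the best parameter for Tikhonov or total variation regularization. For every $\alpha\ge2$ we also give a family of textured grey images crossed by thin black diagonal lines, with noise levels tending to zero. On this family the error of projected Tikhonov regularization tends to zero, while the constrained error stays bounded away from zero with high probability.

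**AMS subject classifications:** 68U10, 65J22, 62F30, 90C25

**Key words:** Linear least-squares problems, box constraints, image deblurring, noise amplification.

## 1. Introduction

This paper concerns the accuracy of the constrained deblurring model

$$x_\lambda=\arg\min_{x\in\Omega}\Big\{\tfrac12\|Ax-c\|^2+\lambda^2R(x)\Big\},\qquad \Omega=[0,1]^n. \tag{1.1}$$

Images are functions on $\mathbb Z_N^2$, $n=N^2$, and $A$ is the averaging blur

$$(Ax)(i,j)=\alpha^{-2}\sum_{k,l=0}^{\alpha-1}x(i+k,j+l).$$

Throughout, $\alpha\ge2$ is fixed and $N$ is coprime to $\alpha$, so that $A$ is invertible. The data are $c=A\bar x+\eta g$, where $\bar x\in\Omega$ is the true image and $g$ is standard Gaussian. The regularizer $R$ is any one of $\frac12\|Bx\|^2$, $\frac12\|x\|^2$ and the total variation, where $B$ is the periodic discrete gradient. The error is $\operatorname{MSE}(x)=\|x-\bar x\|^2/n$, and the peak signal-to-noise ratio (PSNR) is $-10\log_{10}\operatorname{MSE}(x)$.

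A cheaper alternative to (1.1) is to compute the unconstrained minimizer $u_\lambda$ and return its Euclidean projection $P_\Omega u_\lambda$. Chan, Tao and Yuan [4] compared the two for this blur, with $N=256$ and $\alpha=3,5$. The constrained model had the higher PSNR in every test, also when $\lambda$ was tuned separately for each method. This motivated their linearized alternating direction algorithms. Other solvers for constrained deblurring are given in Refs. [2, 5, 10]. It is natural to ask whether the comparison can go the other way for this operator, and by how much.

Much of the existing theory is favourable to constraints. Convergence rates for constrained Tikhonov regularization with deterministic noise were proved in Ref. [11], and nonnegativity can itself act as a regularizer [13]. On the other hand, correct constraints are known to be harmful in some estimation problems. The restricted maximum likelihood estimator of a sum of nonnegative normal means can be worse than the unrestricted one [8, 12]. The reason is that the positive parts of $k$ independent errors add up to order $k$, whereas the errors themselves add up to order $\sqrt k$. Recently, Freyberger and Kappenberg [9] compared projections in different metrics in fixed dimension, and Al-Ghattas [1] exhibited risk reversals for nested convex sets at large noise.

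The accumulation of positive parts in Refs. [8, 12] is also the source of our loss. In those examples, however, one may choose a loss function that detects the sum. In (1.1) the blur, the box and the loss are prescribed, only the image can be chosen, and regularization is available to suppress the effect. To our knowledge, the worst-case noise amplification of (1.1) has not been determined. We prove the following, with constants depending only on $\alpha$.

* **The worst case (Theorem 4.1).** For $\alpha\ge3$, large $N$ and $\eta\le1/n$,
$$\sup_{\bar x\in\Omega}\mathbb E\inf_{\lambda\ge0}\operatorname{MSE}(x_\lambda)=\eta^2n^{2-o(1)},\qquad \sup_{\bar x\in\Omega}\mathbb E\operatorname{MSE}(P_\Omega u_0)=O(\eta^2n).$$
Thus the box can cost $(10-o(1))\log_{10}n$ decibels.

* **Diagonal lines (Theorem 3.1).** For $\alpha\ge2$, large $N$ and $\eta\le N^{-3/2}$, one black diagonal line on a suitably textured grey background already costs a factor of order at least $N$. With lines at a large spacing $W$ dividing $N$, and $\eta=W^{-3/2}$, the constrained error is bounded below by a constant for all $\lambda$, with high probability. Projected Tikhonov regularization has expected error $O(\eta^{8/15}\log(1/\eta))$ on the same images, uniformly in $N$.

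Section 2 gives upper bounds and a criterion that treats all $\lambda$ at once. We apply it to diagonal lines in Section 3 and to the worst case in Section 4. Section 5 contains some final remarks.

## 2. The Dominance Approach

A feasible image cannot solve (1.1), for any $\lambda$, if another feasible image has both a smaller residual and a smaller value of $R$. In this section we give conditions under which a single image dominates a whole neighbourhood of $\bar x$ in this sense.

The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the word "large" refer to constants depending only on $\alpha$. We put $Q=A^\top A$. We also fix a smooth function $\varphi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

### 2.1. Preliminaries and upper bounds

**Lemma 2.1.** *We have $\|A^{-1}\|\lesssim n$, and the diagonal entries of $Q^{-1}$ are $\asymp n$. For $V\ge2$, those of $(Q+V^{-4}I)^{-1}$ are $\lesssim V^2\log V$. Consequently*

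$$\|z\|_\infty\lesssim N\|Az\|,\qquad \|z\|_\infty\lesssim V\sqrt{\log V}\,\big(\|Az\|+V^{-2}\|z\|\big). \tag{2.1}$$

*Proof.* The symbol of the one-dimensional average has simple zeros at the frequencies $r/\alpha$, $0<r<\alpha$. Each frequency $k/N$ is at distance at least $1/(\alpha N)$ from them, and some $k/N$ is within $1/N$. Its singular values, in increasing order, therefore satisfy $\sigma_k\gtrsim k/N$ and $\sigma_1\lesssim1/N$. The singular values of $A$ are $\sigma_k\sigma_l$.

All the matrices have constant diagonals, so the first two claims follow. The third follows from

$$\frac1n\sum_{k,l}\frac1{\sigma_k^2\sigma_l^2+V^{-4}}\lesssim\int_0^1\!\!\int_0^1\frac{ds\,dt}{s^2t^2+V^{-4}}=\int_0^1\frac{\log(1/t)\,dt}{t^2+V^{-4}}\lesssim V^2\log V .$$

For (2.1), use $z_\nu^2\le(G^{-1})_{\nu\nu}\,z^\top Gz$ for positive definite $G$. □

For a sequence $u$, write $pu(t)=\sum_{k=0}^{\alpha-1}u(t+k)$. We use the standard recursion (see e.g. Ref. [7])

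$$u(t+\alpha)-u(t)=pu(t+1)-pu(t). \tag{2.2}$$

**Lemma 2.2.** *Let $I$ be an integer interval. If $t,t'\in I$ are congruent modulo $\alpha$, then $|u(t)-u(t')|\le\sum_I|pu|$. If $t_0,\dots,t_{\alpha-1}\in I$ represent all residues modulo $\alpha$, then $|\sum_ru(t_r)|\lesssim\sum_I|pu|$.*

*Proof.* The first claim follows by telescoping (2.2). For the second, use the first to move the $t_r$ to the first $\alpha$ points of $I$. □

Let $S$ be a set of pixels, called *pins*, each coloured black or white. We say that $\bar x$ has *pattern $S$* if it is $0$ at black pins, $1$ at white pins, and lies in $[\frac14,\frac34]$ elsewhere. Let $\mathcal C$ be the cone of vectors that are nonnegative at black pins and nonpositive at white pins. Let $\mathcal V$ be the space of vectors vanishing on $S$. Then

$$\{e\in\mathcal C:\|e\|_\infty\le\tfrac14\}\subset\Omega-\bar x\subset\mathcal C. \tag{2.3}$$

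**Proposition 2.1.** *For all $\bar x\in\Omega$ and $\eta>0$,*

$$\mathbb E\operatorname{MSE}(P_\Omega u_0)\lesssim\eta^2n,\qquad \mathbb E\operatorname{MSE}(x_0)\lesssim\eta^2n^2.$$

*If $\bar x$ has pattern $S$, then also $\mathbb E\operatorname{MSE}(x_0)\lesssim\eta^2n(|S|+\log n)$.*

*Proof.* Projections are nonexpansive, so $\|P_\Omega u_0-\bar x\|\le\eta\|A^{-1}g\|$ and $\|A(x_0-\bar x)\|\le\eta\|g\|$. Lemma 2.1 gives the first two bounds.

Let $e$ minimize $\|Ae-g\|$ over $\mathcal C$. If $\eta\|e\|_\infty\le\frac14$, then $x_0=\bar x+\eta e$ by (2.3). Since $\operatorname{MSE}(x_0)\le1$ in any case, we always have $\operatorname{MSE}(x_0)\le16\eta^2\|e\|_\infty^2$.

Write $e=e_1+e_2$ with $e_1\in\mathcal V$ and $Ae_2\perp A\mathcal V$. Then $e_1$ is the least-squares solution over $\mathcal V$. It is centred Gaussian with covariance at most $Q^{-1}$, so $\mathbb E\|e_1\|_\infty^2\lesssim n\log n$. The vector $Ae_2$ is the projection of $g$ onto a cone in a space of dimension $|S|$. Hence $\mathbb E\|e_2\|_\infty^2\lesssim n|S|$ by (2.1). □

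### 2.2. The test images

Let $W$ be a large divisor of $N$, and suppose that $i+j$ is within $W/10$ of a multiple of $W$ for every pin $(i,j)$. Fix a smooth nonzero function $0\le\psi\le1$ supported in $[\frac13,\frac23]$, and put

$$h(i,j)=\tfrac14\psi(t/W)\cos(2\pi t/\alpha),\qquad t=(i+j)\bmod W\in[0,W).$$

The *test image* of $(S,W)$ is the image $\bar x$ with pattern $S$ that equals $\frac12+h$ off $S$. The texture $h$ serves to rule out large values of $\lambda$. We have $h\in\mathcal V$ and

$$\|Ah\|\lesssim W^{-2}\sqrt n,\qquad R(\bar x)-R(\bar x-h)\gtrsim n,\qquad |R(x)-R(x')|\lesssim\sqrt n\,\|x-x'\|\ \text{ on }\Omega. \tag{2.4}$$

Indeed, $A$ acts on functions of $i+j$ as $\alpha^{-2}p^2$, which annihilates $\cos(2\pi t/\alpha)$ and $t\cos(2\pi t/\alpha)$. Taylor's formula for $\psi$ gives the first bound.

The gradients $Bh$ and $B(\bar x-h)$ have disjoint supports, and $|Bh|\gtrsim1$ on a fixed fraction of the pixels. This gives the second bound for the two gradient regularizers. For $R=\frac12\|\cdot\|^2$ the difference is $\frac12\|h\|^2+\frac12\sum h$, where $\|h\|^2\asymp n$ and $\sum h=\sum Ah=O(nW^{-2})$. The third bound follows from $\|B\|^2\le8$.

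### 2.3. A criterion for a large error

Put $M=Q+W^{-4}I$, $\|e\|_M^2=e^\top Me$ and

$$F(e)=\tfrac12\|e\|_M^2-\langle g,Ae\rangle .$$

Let $v$ minimize $F$ over $\mathcal V$, and let $w=A^\top g-Mv$. Both vectors are centred Gaussian, $w$ is supported on $S$, and

$$F(v+z)=F(v)+\tfrac12\|z\|_M^2-\langle w,z\rangle\qquad\text{for all }z. \tag{2.5}$$

The covariance of $v$ is at most $M^{-1}$, so its entries have variance $O(W^2\log W)$.

Given $z$, let $\hat z$ be the vector of least $M$-norm that agrees with $z$ on $S$. It is $M$-orthogonal to $\mathcal V$, so $\langle w,z\rangle=\langle g,A\hat z\rangle$. Therefore

$$\min\{\|Az'\|^2:z'_S=z_S\}\le\operatorname{Var}\langle w,z\rangle\le\|z\|_M^2 . \tag{2.6}$$

The next lemma locates a minimizer by comparing objective values inside and outside a ball, a familiar device in constrained least squares (cf. Ref. [6]).

**Lemma 2.3.** *For each $C_1\ge1$ there are $\varepsilon,\delta,W_0>0$ with the following property. Let $\bar x$ be the test image of $(S,W)$, where $W\ge W_0$. Let $\Gamma>0$ and $\Lambda$ satisfy*

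$$a:=W^2\sqrt{\Gamma/n}\ge W^{5/4},\qquad 1\le\Lambda\le W^{1/10}.$$

*Consider the conditions*

**(H1)** *some $z\in\mathcal C$ has $\|z\|_M^2\le C_1\Gamma$, $\|z\|_\infty\le C_1a$ and $\langle w,z\rangle\ge\Gamma/C_1$;*

**(H2)** *every $z\in\mathcal C$ has $\langle w,z\rangle\le\sqrt\Gamma\,\big(\varepsilon\|Az\|+\Lambda W^{-2}\|z\|\big)$.*

*Outside an event of probability $O(1/W)$, these conditions imply*

$$\operatorname{MSE}(x_\lambda)\ge(\delta\eta a/\Lambda)^2\qquad\text{for all }\lambda\ge0\text{ and }0<\eta\le1/a .$$

*Proof.* For $x=\bar x+\eta e$, the data term of (1.1) equals $\eta^2f(e)$ plus a constant, where $f(e)=F(e)-\frac12W^{-4}\|e\|^2$.

Let $\tilde v$ be $v$ truncated entrywise to $[-W^{9/8},W^{9/8}]$. Gaussian tails give $\mathbb E\|v-\tilde v\|^2\lesssim nW^{-5}$. Outside an event of probability $O(1/W)$ we thus have

$$\|v-\tilde v\|^2\le nW^{-4}=\Gamma/a^2,\qquad \|v\|\le2W^{9/8}\sqrt n .$$

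Take $z$ from (H1) and a small $\theta>0$, and set

$$e'=\tilde v+\theta^3z-\theta^2ah,\qquad x'=\bar x+\eta e'.$$

Then $e'\in\mathcal C$ and $\|\eta e'\|_\infty\le W^{-1/8}+C_1\theta^3+\theta^2$. So $x'\in\Omega$ for small $\theta$ and large $W$.

Both $h$ and $v-\tilde v$ are orthogonal to $w$, and $\|ah\|_M^2\lesssim\Gamma$. With $C$ depending only on $\alpha$ and $C_1$, identity (2.5) gives

$$f(e')\le F(e')\le F(v)-\theta^3\Gamma/C_1+C(\theta^4+a^{-2})\Gamma .$$

Next use convexity of $R$ between $\bar x$ and $\bar x-h$, together with (2.4) and $\|z\|\le W^2\|z\|_M\le a\sqrt{C_1n}$. This gives

$$R(x')\le R(\bar x)-C^{-1}\theta^2\eta an+C(\theta^3+W^{-1/8})\eta an .$$

Fix $\theta$ small and then $W_0$ large. For some $\kappa>0$ depending only on $\alpha$ and $C_1$,

$$f(e')\le F(v)-\kappa\Gamma,\qquad R(x')\le R(\bar x)-\kappa\eta an. \tag{2.7}$$

Now let $x=\bar x+\eta e\in\Omega$ with $\|e\|\le\delta a\sqrt n/\Lambda$. Then $e-v\in\mathcal C$. If $W_0$ is large in terms of $\delta$, we also have $\|e-v\|\le2\delta W^2\sqrt\Gamma/\Lambda$. By (2.5), (H2) and (2.4),

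$$f(e)\ge F(v)-\big(\tfrac12\varepsilon^2+2\delta+\tfrac12\delta^2\big)\Gamma,\qquad R(x)\ge R(\bar x)-C\delta\eta an .$$

For small $\varepsilon$ and $\delta$, comparison with (2.7) shows that $x'$ is strictly better than $x$ in both terms of (1.1). Hence $x\ne x_\lambda$ for every $\lambda\ge0$. □

To verify the conditions we use the Gaussian Poincaré inequality [3]: $\operatorname{Var}\Phi(w)\le\operatorname{Lip}(\Phi)^2\|\operatorname{Cov}w\|$ for Lipschitz $\Phi$.

## 3. Diagonal Lines

In this section all pins are black, and

$$S=\{(i,j):\ (i+j)\bmod W\in\{0,\dots,\alpha-1\}\},\qquad |S|=\alpha n/W. \tag{3.1}$$

The equation $Az=0$ behaves like a wave equation with time variable $i+j$. Values on a line can therefore be continued away from it at little cost. For nonnegative values, a cheap continuation has to grow. The next two lemmas make these statements precise.

**Lemma 3.1.** *Every $y\in\mathbb R^S$ has an extension $z$ with $\|z\|_M^2\lesssim\|y\|^2/W$ and $\|z\|_\infty\lesssim W\|y\|_\infty$.*

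*Proof.* We treat the line $0\le i+j<\alpha$. The extensions for different lines, and their images under $A$, will have disjoint supports.

Let $\zeta_t\in\mathbb R^N$ stand for the values on the diagonal $j\mapsto(t-j,j)$, and let $U$ be the cyclic shift in $j$. Prescribe $\zeta_0,\dots,\zeta_{\alpha-1}$ by $y$, and put $\zeta_t=0$ for $\alpha\le t\le2\alpha-3$. The recurrence

$$\sum_{k,l=0}^{\alpha-1}U^l\zeta_{t+k+l}=0,$$

whose left side is $\alpha^2A$ in these coordinates, then determines $\zeta_t$ for all $t\in\mathbb Z$.

Let $|\cdot|$ denote either the Euclidean or the maximum norm. Set $q_t=\sum_k\zeta_{t+k}$ and $\tilde q_t=\sum_lU^l\zeta_{t+l}$. The recurrence gives $U^\alpha q_{t+\alpha}=q_t$ and $\tilde q_{t+\alpha}=\tilde q_t$, so $|q_t|,|\tilde q_t|\lesssim|y|$. By (2.2), $|\zeta_t|\lesssim(1+|t|)|y|$.

Take $z_t=\chi(t)\zeta_t$ with $\chi(t)=\varphi(4t/W)$. Taylor's formula gives

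$$\sum_{k,l}U^lz_{t+k+l}=\chi'(t)\Big(\sum_kk\,\tilde q_{t+k}+\sum_ll\,U^lq_{t+l}\Big)+O(|y|/W)=O(|y|/W).$$

Only $O(W)$ values of $t$ contribute. Thus $\|Az\|^2\lesssim\|y\|^2/W$, $\|z\|^2\lesssim W^3\|y\|^2$ and $\|z\|_\infty\lesssim W\|y\|_\infty$. □

**Lemma 3.2.** *For $z\in\mathcal C$ and integers $1\le L\le W/(2\alpha)$,*

$$\|z_S\|^2\lesssim W\|Az\|^2,\qquad \|z_S\|_1\lesssim\sqrt{nL/W}\,\big(\|Az\|+L^{-2}\|z\|\big).$$

*Proof.* Put $q(i,j)=\sum_{k=0}^{\alpha-1}z(i+k,j)$. When $W\mid i+j$, this is a sum over $\alpha$ pins and is nonnegative. These groups of pins partition $S$. The numbers $j+rW$, $0\le r<\alpha$, represent all residues modulo $\alpha$, so Lemma 2.2 gives

$$0\le q(i,j)\le\sum_{r=0}^{\alpha-1}q(i,j+rW)\lesssim\sum_{l=0}^{\alpha W-1}|Az(i,j+l)|\qquad(W\mid i+j).$$

Squaring and summing proves the first bound.

For the second, let $\mu(t)=\sum_jz(t-j,j)$ and $u=p\mu$. Then $u(0)$ is the sum of $z$ over the first line, and $pu(t)=\alpha^2\sum_jAz(t-j,j)$. Put $E=\sum_{0\le t<2\alpha L}|pu(t)|$. Let $0\le r\le\alpha-2$, and let $t\equiv r\pmod\alpha$ with $0\le t<\alpha L$. By (2.2) and Lemma 2.2,

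$$\mu(t+\alpha L)-\mu(t)=L\big(u(r+1)-u(r)\big)+O(LE).$$

Averaging over the $L$ such values of $t$ bounds the differences $u(r+1)-u(r)$. Since also $|u(0)+\dots+u(\alpha-1)|\le E$, we obtain

$$u(0)\lesssim E+L^{-2}\sum_{0\le t<2\alpha L}|\mu(t)|.$$

The same holds for every line. The bands of diagonals involved are disjoint and contain $2\alpha Ln/W$ pixels in total. The Cauchy–Schwarz inequality completes the proof. □

**Theorem 3.1.** *Let $\alpha\ge2$, let $N$ be coprime to $\alpha$, and let $W$ be a large divisor of $N$. Let $\bar x$ be the test image of (3.1). With probability $1-O(1/W)$, for each of the three regularizers,*

$$\inf_{\lambda\ge0}\operatorname{MSE}(x_\lambda)\gtrsim\eta^2W^3\qquad\text{for all }0<\eta\le W^{-3/2}. \tag{3.2}$$

*In contrast, for $R=\frac12\|B\cdot\|^2$, $\eta=W^{-3/2}$ and $\lambda=W^{-11/5}$,*

$$\mathbb E\operatorname{MSE}(P_\Omega u_\lambda)\lesssim W^{-4/5}\log W. \tag{3.3}$$

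*Proof.* We apply Lemma 2.3 with $\Gamma=n/W\asymp|S|$, so that $a=W^{3/2}$. By (2.6) and the two lemmas, $\|\operatorname{Cov}w\|\lesssim1/W$ and $\operatorname{Var}w_\nu\asymp1/W$ for each pin $\nu$.

Let $z$ be the extension from Lemma 3.1 of $y_\nu=\sqrt W\,\mathbf 1[w_\nu>0]$. Then $\|z\|_M^2\lesssim\Gamma$ and $\|z\|_\infty\lesssim a$. The variable $\langle w,z\rangle=\sqrt W\sum_\nu(w_\nu)_+$ has mean $\gtrsim\Gamma$ and variance $\lesssim\Gamma$. Since $\Gamma\ge W$, (H1) holds with probability $1-O(1/W)$, for some $C_1$ depending only on $\alpha$. This fixes $\varepsilon$.

Let $T$ be a large constant, and put $X=\|(w-T/\sqrt W)_+\|$. The inequality $(s-t)_+^2\le s^4/t^2$, for $t>0$, gives $\mathbb EX^2\lesssim\Gamma/(WT^2)$. Also $\operatorname{Var}X\lesssim1/W$. Hence $X\lesssim\sqrt{\Gamma/W}/T$ with probability $1-O(T^2/W)$. On this event, Lemma 3.2 with $L=\lfloor W/T^4\rfloor$ gives, for every $z\in\mathcal C$,

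$$\langle w,z\rangle\le\frac T{\sqrt W}\|z_S\|_1+X\|z_S\|\lesssim\sqrt\Gamma\,\big(T^{-1}\|Az\|+T^7W^{-2}\|z\|\big).$$

Fixing $T$ sufficiently large, we obtain (H2) with a constant $\Lambda$. This proves (3.2).

For (3.3), let $G=Q+\lambda^2B^\top B$, so that

$$u_\lambda-\bar x=\eta G^{-1}A^\top g-\lambda^2G^{-1}B^\top B\bar x .$$

The symbols of $A$ and $B$ have no common zero, so $G\gtrsim Q+\lambda^2I$. By Lemma 2.1, the first term contributes $O(\eta^2\lambda^{-1}\log W)$ to the expected error.

The image $\bar x$ has period $W$ in both directions. On such images $\|A^{-1}\|\lesssim W^2$, by Lemma 2.1 with $W$ in place of $N$. The second term therefore contributes $O(\lambda^4W^8)$. Projection does not increase the error, and (3.3) follows. □

**Remark 3.1.** For a single line, $W=N$, the lower bound $\eta^2N^3$ matches the last bound of Proposition 2.1. It is thus the exact order of the optimally tuned constrained error on this image for $\eta\le N^{-3/2}$. Projection achieves $O(\eta^2N^2)$.

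## 4. The Worst Case

A line adds up the positive parts of about $N$ noise variables. We now arrange the pins so that $n^{1-o(1)}$ such terms are added. The addition takes place along binary trees, and uses the fact that three entries in one period of a null sequence of $p$ can be any numbers with sum zero. Throughout this section $\alpha\ge3$, $W=N$, and $N$ is large.

All pins will lie in rows divisible by $\alpha$. We therefore put $Z(s,t)=z(s,\alpha t)$, call $s$ the column and $t$ the row, and define

$$\mathcal DZ(s,t)=\sum_{k=0}^{\alpha-1}\big[Z(s+k,t+1)-Z(s+k,t)\big]=\alpha^2\big[Az(s,\alpha t+1)-Az(s,\alpha t)\big].$$

We work in the region $|s|,|t|\le N/(4\alpha)$, where $\sum|\mathcal DZ|^2\lesssim\|Az\|^2$.

Conversely, a function $Z$ supported in this region has a *lift* $z$. It is defined by $z(s,\alpha t)=Z(s,t)$, $z(s,\alpha t+1)=-Z(s,t)$, and $z=0$ in the other rows. Summing over $\alpha$ consecutive rows and using Lemma 2.1, we see that

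$$\|z\|_M\lesssim\|Az\|=\alpha^{-2}\|\mathcal DZ\|. \tag{4.1}$$

### 4.1. The pattern

For an integer $K$ put

$$D=\alpha(2K+4),\quad b=2K^6+1,\quad H=2^KD,\quad L_k=2^kbD,\quad J=\lfloor2^K/b\rfloor,\quad m=2^KJ.$$

Choose the largest $K$ with $\alpha L_{K+1}\le N/10$. Then

$$K\asymp\log N,\qquad L_0\asymp K^7,\qquad m\asymp nK^{-20},\qquad JL_0\le H. \tag{4.2}$$

A *tree gate* of level $k$ is a triple $\gamma=(k,i,j)$ with $0\le k\le K$, $0\le j<J$, $0\le i<2^K$ and $2^k\mid i$. For $k>0$ its children are $(k-1,i,j)$ and $(k-1,i+2^{k-1},j)$. These gates form $J$ binary trees with $m$ leaves in total.

Assign types $r_\gamma\in\{0,1,2\}$ so that roots have type $2$, and each gate and its two children have three different types. The gate $\gamma$ has the row and the two *output columns*

$$t_\gamma^+=D(i-jb)+2k,\qquad s_\gamma^+=D(i+jb)+\alpha(2k+2)+r_\gamma,\qquad s_\gamma^-=s_\gamma^++\alpha .$$

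Its *spare columns* are $D(i+jb)+r$, $0\le r<\alpha$.

For each $j$ we add a *terminal gate* $\gamma$ of level $K+1$, whose only child is the root $(K,0,j)$. For this gate,

$$t_\gamma^+=8H-jL_0,\qquad s_\gamma^+=(j+1)L_0+\alpha,\qquad s_\gamma^-=jL_0+\alpha,$$

and the spare columns are $jL_0+\alpha+r$, $0\le r<\alpha$.

Every gate has a second row $t_\gamma^-=t_\gamma^++1$. In row $t_\gamma^\pm$ we place $\alpha$ pins, one in each residue class of columns modulo $\alpha$:

* the *output pin*, in column $s_\gamma^\pm$;
* one pin in column $s_\beta^\pm$ for each child $\beta$;
* one pin in the spare column of each residue not yet represented.

For a gate of level $k$, the pins in row $t_\gamma^\pm$ are black if $\pm(-1)^k=1$, and white otherwise. This defines $S$. All pins have $|s|,|t|\le9H=o(N)$, so the test image of $(S,N)$ is defined.

The layout has three properties.

**(G1)** Gates of different levels use different rows, and each terminal gate has its own rows. An output column of a tree gate of level $k$ contains only pins of level-$k$ gates with the same value of $i+jb$, and the corresponding pins of their parents. This is seen by reducing modulo $D$. Note that tree rows have $|t|\le H$, while terminal rows have $t\ge7H$.

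**(G2)** If two tree gates of level $k$ share one of the values $D(i+jb)$ and $D(i-jb)$, their other values differ by a nonzero multiple of $2L_k$. Indeed, $i-i'=\mp(j-j')b$ and $b$ is odd, so $2^k\mid j-j'$.

**(G3)** The pins of a gate $\gamma$ of level $k$, and those of its parent in the columns $s_\gamma^\pm$, lie within $9\cdot2^kD\le L_k/2$ of $(s_\gamma^+,t_\gamma^+)$ in each coordinate.

### 4.2. Auxiliary functions

We need three kinds of functions with prescribed values at the pins.

For a tree gate $\gamma$ of level $k$, the *column functions* are

$$\Psi_\gamma^\pm(s,t)=\mathbf 1[s=s_\gamma^\pm]\,\varphi\big((t-t_\gamma^+)/L_k\big).$$

By (G1)–(G3), such a function equals $1$ at the output pin of $\gamma$ and at the parent's pin in that column. It vanishes at all other pins.

For any gate $\gamma$ of level $k$ and distinct residues $r,r'$ modulo $\alpha$, the *row functions* are

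$$\mathbf 1[t=t_\gamma^\pm]\,\big(\mathbf 1[s\equiv r]-\mathbf 1[s\equiv r']\big)\,\varphi\big((s-s_\gamma^+)/L_k\big).$$

Each takes the values $1$ and $-1$ at two chosen pins in one row of $\gamma$, and vanishes at all other pins.

Finally, let $\rho_j(s)$ be $0$ for $s\le jL_0+D$, be $1$ for $s\ge(j+1)L_0$, and be linear in between. For the $j$th terminal gate $\gamma$, the *terminal function* is

$$\Psi_\gamma^+(s,t)=\big(\rho_j(s)-\rho_j(8H+1-t)\big)\big(\mathbf 1[s\equiv0]-\mathbf 1[s\equiv1]\big)\,\varphi\Big(\frac s{4H}\Big)\varphi\Big(\frac{t-8H}{4H}\Big).$$

It vanishes on the tree rows. On the rows of terminal gate $j'$ we have $\rho_j(8H+1-t)=\mathbf 1[j'>j]$. The same is true of $\rho_j(s)$ at every pin of that gate except the $+$ output pin, where $\rho_j(s)=\mathbf 1[j'\ge j]$. Thus $\Psi_\gamma^+$ equals $1$ at the $+$ output pin of $\gamma$ and vanishes at all other pins.

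**Lemma 4.1.** *Fix a level $k$ and a kind of function defined at that level. For each gate $\gamma$ of the level, let $\Phi_\gamma$ be one of its functions of that kind. Then*

$$\Big\|\mathcal D\sum_\gamma d_\gamma\Phi_\gamma\Big\|^2\lesssim\frac1{L_k}\sum_\gamma d_\gamma^2 .$$

*Proof.* Let $\Delta$ be the forward difference. We have $\mathcal D(u_1\otimes u_2)=pu_1\otimes\Delta u_2$. Moreover, $\|p(\pi u)\|\lesssim\|\Delta u\|$ when $\pi$ is $\alpha$-periodic with mean zero and $|\pi|\le1$.

Hence each row or column function has $\|\mathcal D\Phi_\gamma\|^2\lesssim1/L_k$. By (G1) and (G2), the supports of the $\mathcal D\Phi_\gamma$ have bounded overlap. This proves the claim for these two kinds.

For terminal functions, put $\rho=\sum_jd_j\rho_j$. By (4.2), both $\|\Delta\rho\|^2$ and $\|\rho\|_\infty^2/H$ are $O(\sum d_j^2/L_0)$. The sum of the terminal functions is a difference of two tensor products. In each product, the factor containing $\rho$ contributes $O(\sum d_j^2/L_0)$, and the other factor contributes $O(1/H)$. Finally, $L_0H\ge L_{K+1}$. □

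**Lemma 4.2.** *Every pin $\nu$ has $\operatorname{Var}w_\nu\lesssim1/L_0$. For at least $m/3$ leaves, the $+$ output pin has $\operatorname{Var}w_\nu\gtrsim1/L_0$.*

*Proof.* Apply the upper bound in (2.6) to the lifts of the auxiliary functions. The following variables have standard deviation $O(L_k^{-1/2})$:

* $w_\nu-w_{\nu'}$, for two pins in one row of a gate of level $k$;
* $w_\nu+w_{\nu'}$, for an output pin of a tree gate of level $k$ and the corresponding pin of its parent;
* $w_\nu$, for the $+$ output pin of a terminal gate, with $k=K+1$.

The same bound, with $k=K+1$, holds for the sum over the two spare pins of terminal gate $j$ in column $jL_0+\alpha+1$. Indeed, this column has no other pins, so we may use a function of column type on it.

These relations connect every pin to a terminal $+$ output pin, with $O(1)$ steps at each level. Since $\sum_kL_k^{-1/2}\lesssim L_0^{-1/2}$, the first claim follows.

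Leaves with a common value of $i+jb$ have rows spaced $2L_0$ apart, and among any four consecutive ones two have the same type. There are at most $2^{K+1}=o(m)$ values of $i+jb$. So at least $m/3$ leaves have a partner, at most $6L_0$ rows away, whose $+$ row has pins in the same $\alpha$ columns. These columns lie in an interval of length $3\alpha$.

Suppose that $z$ is $1$ at the $+$ output pin of such a leaf and $0$ at all other pins. The sum of $Z$ over these columns changes by $1$ between the two rows. Apply Lemma 2.2 to $Z(\cdot,t+1)-Z(\cdot,t)$ for each intermediate $t$. We find that $1\lesssim\sum|\mathcal DZ|$, where the sum has $O(L_0)$ terms. Thus $\|Az\|^2\gtrsim1/L_0$, and the lower bound in (2.6) applies. □

The next lemma is the reason for the choice of colours. It shows that the errors at the pins accumulate without cancellation.

**Lemma 4.3.** *Every $z\in\mathcal C$ satisfies*

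$$\|z_S\|_1\lesssim K\sqrt{mD}\,\|Az\|+L_0\|z\|_\infty .$$

*Proof.* Put $q_\gamma(t)=Z(s_\gamma^+,t)-Z(s_\gamma^-,t)$. Consider a gate $\gamma$ of level $k$. Because of the colours, the sum of $|Z|$ over its pins is $(-1)^k$ times the sum of $Z$ over its $+$ pins minus the sum over its $-$ pins.

Move the $-$ pins to row $t_\gamma^+$. The spare columns cancel, and the sum becomes

$$(-1)^k\Big(q_\gamma(t_\gamma^+)+\sum_{\beta\text{ child of }\gamma}q_\beta(t_\gamma^+)\Big)+E_\gamma .$$

By Lemma 2.2 and (G3), $|E_\gamma|\lesssim\sum|\mathcal DZ|$ over a segment of row $t_\gamma^+$ of length $O(2^kD)$.

Let $\gamma'$ denote the parent of $\gamma$. Summing over all gates gives

$$\|z_S\|_1\le\sum_\gamma|E_\gamma|+\sum_{\gamma\text{ tree}}\big|q_\gamma(t_\gamma^+)-q_\gamma(t_{\gamma'}^+)\big|+\Big|\sum_{\gamma\text{ terminal}}q_\gamma(t_\gamma^+)\Big|. \tag{4.3}$$

Again by Lemma 2.2, each term of the second sum is at most $\sum|\mathcal DZ|$ over a rectangle with $\alpha+1$ columns and $O(2^kD)$ rows.

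Level $k$ has at most $2m/2^k$ gates. Their segments and rectangles have bounded overlap by (G1)–(G3), and contain $O(mD)$ points in total. So each level contributes $O(\sqrt{mD}\,\|Az\|)$ to the first two sums.

For the last sum, divide the terminal gates into at most $L_0$ groups of at most $\lceil J/L_0\rceil$ consecutive gates. In each group, replace $t_\gamma^+$ by the row of the first gate. This changes $q_\gamma$ by at most $\sum|\mathcal DZ|$ over a rectangle with $L_0+1$ columns and at most $J$ rows. These rectangles overlap at most twice, and contain $O(J^2L_0)=O(mD)$ points.

After the replacement, the sum over each group telescopes to a difference of two values of $Z$. The last term of (4.3) is therefore $O(\sqrt{mD}\,\|Az\|+L_0\|z\|_\infty)$. □

### 4.3. The lower bound

**Theorem 4.1.** *Let $\alpha\ge3$, let $N$ be large and coprime to $\alpha$, and let $\bar x$ be the test image of the pattern in Section 4.1. With probability $1-O(1/N)$, for each of the three regularizers,*

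$$\inf_{\lambda\ge0}\operatorname{MSE}(x_\lambda)\gtrsim\frac{\eta^2n^2}{(\log n)^{86}}\qquad\text{for all }0<\eta\le1/n .$$

*Consequently, for these $\eta$,*

$$\frac{\eta^2n^2}{(\log n)^{86}}\lesssim\sup_{\bar x\in\Omega}\mathbb E\inf_{\lambda\ge0}\operatorname{MSE}(x_\lambda)\lesssim\eta^2n^2,\qquad \sup_{\bar x\in\Omega}\mathbb E\operatorname{MSE}(P_\Omega u_0)\lesssim\eta^2n .$$

*Proof.* We apply Lemma 2.3 with $W=N$, $\Gamma=m/K^2$ and $\Lambda=K^{32}$. By (4.2), $\sqrt\Gamma\asymp NK^{-11}$ and $a=N\sqrt\Gamma\asymp nK^{-11}$. For large $N$ we have $N^{5/4}\le a\le n$ and $\Lambda\le N^{1/10}$.

*Condition (H1).* For a leaf $\gamma$, let $w_\gamma$ be the entry of $w$ at its $+$ output pin, which is black. Put $d_\gamma=\sqrt{L_0}\,\mathbf 1[w_\gamma>0]$. For every other gate put $d_\gamma=-\sum_\beta d_\beta$, where the sum is over its children. Then $|d_\gamma|\le2^k\sqrt{L_0}$ at level $k$.

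The function $\sum_\gamma d_\gamma\Psi_\gamma^+$ vanishes at all $-$ pins and all spare pins. At the remaining pins of a gate that is not a leaf, its values are $d_\gamma$ and the $d_\beta$. These values sum to zero, so we can cancel them with at most two row functions, with coefficients $\pm d_\beta$.

The resulting function $Z$ equals $d_\gamma\ge0$ at the $+$ output pins of the leaves, and vanishes at all other pins. By Lemma 4.1,

$$\|\mathcal DZ\|\lesssim\sum_{k=0}^{K+1}\Big(\frac m{2^k}\cdot\frac{4^kL_0}{L_k}\Big)^{1/2}\lesssim K\sqrt m .$$

Let $z\in\mathcal C$ be the lift of $Z/K^2$. By (4.1) and (2.1), $\|z\|_M^2\lesssim\Gamma$ and $\|z\|_\infty\lesssim a$. Moreover,

$$\langle w,z\rangle=K^{-2}\sqrt{L_0}\sum_{\gamma\text{ leaf}}(w_\gamma)_+ .$$

The last sum has mean $\gtrsim m/\sqrt{L_0}$ by Lemma 4.2. Its variance is at most $2m$, since $\|\operatorname{Cov}w\|\le\|M\|\le2$. Hence $\langle w,z\rangle\gtrsim\Gamma$, except with probability $O(L_0/m)=O(1/N)$. This gives (H1) with $C_1$ depending only on $\alpha$.

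*Condition (H2).* By Lemma 4.2 and a union bound, $\|w\|_\infty\lesssim\sqrt{K/L_0}$ with probability at least $1-1/N$. On this event, Lemma 4.3 gives, for every $z\in\mathcal C$,

$$\langle w,z\rangle\lesssim K^{3/2}\sqrt{m/b}\,\|Az\|+K^4\|z\|_\infty .$$

Use the second inequality of (2.1) with $V=NK^{-16}$. We obtain

$$\langle w,z\rangle\lesssim K^{-1/2}\sqrt\Gamma\,\big(\|Az\|+K^{32}N^{-2}\|z\|\big),$$

which implies (H2) for large $N$.

Lemma 2.3 now gives $\operatorname{MSE}(x_\lambda)\gtrsim\eta^2a^2/\Lambda^2\asymp\eta^2n^2K^{-86}$ for all $\lambda\ge0$. The upper bounds are those of Proposition 2.1. □

**Remark 4.1.** Without regularization, the box can also gain a factor $n$, through the self-regularization studied in Ref. [13]. Take $\bar x=0$. Since $Q$ has nonnegative entries and diagonal $\alpha^{-2}$, the optimality conditions give $0\le x_0\le\eta\alpha^2(A^\top g)_+$ entrywise. Thus $\mathbb E\operatorname{MSE}(x_0)\le\alpha^2\eta^2/2$. By Lemma 2.1, $\mathbb E\operatorname{MSE}(P_\Omega u_0)\asymp\eta^2n$ for $\eta\le1/n$.

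## 5. Concluding Remarks

For invertible periodic averaging blurs with $\alpha\ge3$ and noise levels $\eta\le1/n$, we have determined the worst-case error of the box-constrained model up to logarithmic factors. It exceeds the error of the projected solution by a factor $n^{1-o(1)}$, for each of the three regularizers and every choice of the parameter. The loss is a property of the minimizer, so it is shared by every solver run to convergence.

The results are asymptotic, and we report no numerical experiments. The power of the logarithm in Theorem 4.1 has not been optimized, and that construction requires very large images. The results do not conflict with the gains observed in Ref. [4] on particular images at moderate noise.

Two questions remain open. For $\alpha=2$ and $\eta\le1/n$, our bounds place the worst-case error between $\eta^2n^{3/2}$ and $\eta^2n^2$, up to constants. It would also be useful to know which other blurring kernels admit a loss that is polynomial in $n$.

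## References

[1] O. Al-Ghattas, *Risk reversal for least squares estimators under nested convex constraints*, arXiv:2601.16041, 2026.

[2] A. Beck and M. Teboulle, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process., 18, pp. 2419–2434, 2009.

[3] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[4] R. H. Chan, M. Tao and X. Yuan, *Linearized alternating direction method of multipliers for constrained linear least-squares problem*, East Asian J. Appl. Math., 2, pp. 326–341, 2012.

[5] R. H. Chan, M. Tao and X. Yuan, *Constrained total variation deblurring models and fast algorithms based on alternating direction method of multipliers*, SIAM J. Imaging Sci., 6, pp. 680–697, 2013.

[6] S. Chatterjee, *A new perspective on least squares under convex constraint*, Ann. Statist., 42, pp. 2340–2381, 2014.

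[7] P. Felzenszwalb, *Deconvolution with a box*, arXiv:2407.11685, 2024.

[8] M. A. Fernández, C. Rueda and B. Salvador, *The loss of efficiency estimating linear functions under restrictions*, Scand. J. Statist., 26, pp. 579–592, 1999.

[9] J. Freyberger and J. Kappenberg, *Minimax choice of projection geometry under linear inequality constraints*, arXiv:2609.32725, 2026.

[10] B. Morini, M. Porcelli and R. H. Chan, *A reduced Newton method for constrained linear least-squares problems*, J. Comput. Appl. Math., 233, pp. 2200–2212, 2010.

[11] A. Neubauer, *Tikhonov-regularization of ill-posed linear operator equations on closed convex sets*, J. Approx. Theory, 53, pp. 304–320, 1988.

[12] N. Shinozaki and Y.-T. Chang, *A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means*, Statist. Decisions, 17, pp. 125–136, 1999.

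[13] M. Slawski and M. Hein, *Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization*, Electron. J. Stat., 7, pp. 3004–3056, 2013.
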